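# Limit distribution of the optimal estimator of unrecorded random times in a regression driven by standard Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression on a Brownian motion in which the response is sampled at $N$ renewal times that are not recorded. We show that the times can be recovered from the data with an error that does not accumulate. We then find the exact limit law of the optimal estimator when the slope $a$ tends to zero and $Na^4\to\infty$. The posterior of a sampling time converges to the posterior of the classical change-point problem, and the law of the gaps enters only through a scale factor. For exponential gaps, the minimal mean square error is equivalent to $9\zeta(3)/(N^2a^4)$ for the last time, and to a quarter of this for interior times. We also obtain the exact long-time error of the planted continuum directed polymer.

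**AMS Classification Numbers:** 62M20; 62F15; 60H15; 60K05.

## 1 Introduction

Many stochastic models are observed at random times, and two descriptions of this randomness are common. In jittered sampling, each time is a small perturbation of a grid point. In renewal sampling, the gaps are independent and the perturbations accumulate. Roa, Torres and Tudor [20] proved that the least squares estimator in a regression with Brownian noise has the same Gaussian behavior under both schemes, and Araya et al. [3] proved consistency for long memory noise.

These estimators use the exact values of the random times. When the randomness comes from the measuring device, however, one often has only the ordered list of measurements. An example is a sediment record that must be compared with a well dated reference series [10]. The cost of not knowing the times is studied in [1] for diffusions and in [16] for bandlimited signals. In this situation the two schemes are very different. With $N$ observations on the unit interval, a jittered time is known up to $N^{-1}$, and a renewal time only up to $N^{-1/2}$.

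We ask how accurately the regression itself restores the missing times. We replace the linear trend of [20] by a recorded Brownian regressor:

$$Y_{\tau_i}=a\,(X_{\tau_i}-X_{\tau_{i-1}})+W_{\tau_i}-W_{\tau_{i-1}},\qquad i=1,\dots,N.\tag{1}$$

Here $X$ and $W$ are independent two-sided standard Brownian motions, the $\tau_i$ are renewal times independent of them, and $a>0$ is known. We observe the path $X$ and the numbers $Y_{\tau_1},\dots,Y_{\tau_N}$, but none of the times.

Let $\hat\tau_i$ be the conditional mean of $\tau_i$ given these data. We prove that its error is $O(1/N)$ for every $a$, uniformly in $i$, as if the sampling were jittered. Our main result, Theorem 1, gives the law of this remaining jitter for weak regressions. If $a\to0$ and $Na^4\to\infty$, then

$$\frac{Na^2}{v}(\hat\tau_N-\tau_N)\ \xrightarrow{\ \mathcal L\ }\ \frac{\int_{\mathbb R} x\,e^{B(x)-|x|/2}\,dx}{\int_{\mathbb R} e^{B(x)-|x|/2}\,dx},$$

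where $B$ is a two-sided Brownian motion and $v$ is an explicit constant. For an interior time the limit is divided by two. This variable is known as the limit error of the Bayes estimator of a single change point [12, Chapter VII]. Here it arises from $N$ unknown times, with very little information in each observation.

The closest work is that of Kim and Lamacraft [15]. They introduced the planted directed polymer, in which a random walk is inferred from noisy images. From simulations and scaling arguments, they predicted that in dimension one the error stays bounded and scales as the inverse square of the signal strength. Corollary 1 proves this for their continuum model with correctly specified parameters, and gives the limit law and the constant. The link between sequence alignment and polymers goes back to [11]; see also [13]. Brownian profiles with a tent-shaped drift are suggested by the replica calculation of [14], and occur in the upper tail of the KPZ fixed point [17]. We know of no earlier determination of the error law, either for (1) or for the planted polymer.

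The proof compares (1) with a planted version of the O'Connell–Yor polymer [18], whose posterior we compute exactly. On windows of about $a^{-4}$ observations, the two models have the same limit. This is the intermediate disorder scale of [2], and we identify the limit through the randomized shift representation of [22, 19]. An entropy argument in the spirit of [6] then reduces the whole sample to one window.

Section 2 describes the models. Section 3 bounds the error of the estimator and solves the comparison model. Section 4 gives the limit distribution, and Section 5 the conclusions. The longer calculations are in the Appendix.

## 2 Preliminaries

We write $\varphi_t$ for the $N(0,t)$ density and $X(I)$ for the increment of $X$ over an interval $I$. Constants $C$ may change from line to line, but never depend on $a$ or $N$.

### 2.1 Random times

Let $t_1,t_2,\dots$ be independent positive variables with mean one and a common density $g(t)\le Ce^{-t/C}$. The exponential law used in [20] is an example. Put

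$$T_j=T_0+t_1+\dots+t_j,\qquad \tau_j=T_j/N,\qquad I_j=(T_{j-1},T_j],$$

where $T_0=0$ unless stated otherwise. After Brownian scaling and division by $\sqrt{1+a^2}$, model (1) becomes

$$y_j=\rho X(I_j)+\sqrt{1-\rho^2}\,W(I_j),\qquad \rho=\frac a{\sqrt{1+a^2}}.\tag{R}$$

The variable $V_j=y_j/\sqrt{t_j}$ is standard normal and independent of $t_j$. Define

$$m_j=\sum_{k\le j}\mathbb E[t_k\mid y_k],\qquad v=\mathbb E\operatorname{Var}(t_1\mid y_1)>0.$$

Without the regressor, $m_j$ is the best estimator of $T_j$, and its mean square error is $vj$. For exponential gaps, $y_1$ has density $e^{-\sqrt2|y|}/\sqrt2$ and $\mathbb E[t_1\mid y_1]=|y_1|/\sqrt2+1/2$, so $v=3/4$.

The natural units for the number of observations and for time are

$$L=v\rho^{-4},\qquad \ell=v\rho^{-2}.$$

They satisfy $\ell^2=vL$ and $\rho^2/\ell=\rho/\sqrt{L\ell}=1/L$.

### 2.2 Centered posteriors

For a real random variable $U$ and a sigma-field $\mathcal G$, the *centered posterior* $\Pi(U\mid\mathcal G)$ is the conditional law of $U$ given $\mathcal G$, translated by $-U$. It is a random probability measure, and its mean is the error $\mathbb E[U\mid\mathcal G]-U$.

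Let $\Phi(x)$ be the function $\lambda\mapsto e^{\mathrm i\lambda x}$ in $\mathcal H=L^2(\varphi_1(\lambda)d\lambda)$, regarded as a real Hilbert space. Then $\langle\Phi(x),\Phi(x')\rangle=e^{-(x-x')^2/2}$. The distance $d(\mu,\nu)=\|\int\Phi\,d(\mu-\nu)\|$ is translation invariant and metrizes weak convergence of probability measures. It is at most the total variation norm $\|\mu-\nu\|_1\le2$.

The minimal mean square error for estimating $\Phi(U)$ from $\mathcal G$ is

$$\mathcal R(U\mid\mathcal G)=\mathbb E\,d\big(\Pi(U\mid\mathcal G),\delta_0\big)^2.$$

For $\mathcal G\subset\mathcal G^+$, orthogonality gives

$$\mathbb E\,d\big(\Pi(U\mid\mathcal G),\Pi(U\mid\mathcal G^+)\big)^2=\mathcal R(U\mid\mathcal G)-\mathcal R(U\mid\mathcal G^+).\tag{2}$$

Our limits are defined by

$$\mathcal E(x)=e^{B(x)-|x|/2},\qquad \Pi_c(dx)=\frac{\mathcal E(cx)\,dx}{\int\mathcal E(cz)\,dz}\quad(c=1,2),\qquad \vartheta=\int x\,\Pi_1(dx).$$

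Rubin and Song [21] proved that $\mathbb E\vartheta^2=16\zeta(3)$, where $\zeta$ is the Riemann zeta function.

### 2.3 Two auxiliary models

**The solvable model.** The gaps are standard exponential. The $j$th observation is a process on the whole line,

$$dB_j(x)=\rho\,\mathbf 1_{I_j}(x)\,dx+dW_j(x),\tag{S}$$

where the $W_j$ are independent Brownian motions, independent of the times. For this model we put $y_j=0$, so that $m_j=j$ and $v=1$.

**The continuum model.** Let $b$ be a Brownian motion started from $N(0,\sigma^2)$, $\sigma\ge0$, or a Brownian bridge from $0$ to $0$ on $[0,s]$. Let $\xi$ be an independent space-time white noise. One observes

$$\xi^b(e)=\xi(e)+\int e(r,b_r)\,dr$$

for smooth compactly supported functions $e$. We denote by $\mathcal F_s$ the sigma-field of the observations up to time $s$.

Let $u\le s$ and let $F$ be a bounded function with values in a Hilbert space. Denote by $\psi_k(r,x)$ the density of $(b_{r_1},\dots,b_{r_k})$ at $x$, multiplied by $\mathbb E[F(b_u)\mid b_{r_1}=x_1,\dots,b_{r_k}=x_k]$. Put

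$$\mathcal Z[F]=\sum_{k\ge0}\int_{0<r_1<\dots<r_k<s}\int_{\mathbb R^k}\psi_k(r,x)\,\xi(dr_1dx_1)\cdots\xi(dr_kdx_k).\tag{3}$$

With $r_0=0$ and $r_{k+1}=s$, we have $\int\|\psi_k\|^2dx\le C^{k+1}\prod_{j=0}^k(r_{j+1}-r_j)^{-1/2}$. The $k$th term therefore has second moment at most $C^{k+1}/\Gamma(\frac{k+1}2)$, and the series converges in $L^2$. For bounded $\phi$,

$$\mathbb E\big[\mathcal Z[F]\,\phi(\xi)\big]=\mathbb E\big[F(b_u)\,\phi(\xi^b)\big].\tag{4}$$

Indeed, for $\phi(\xi)=\exp(\mathrm i\xi(e)+\|e\|^2/2)$ both sides equal $\mathbb E[F(b_u)\exp(\mathrm i\int e(r,b_r)dr)]$. Thus $\mathcal Z[1]$ is the likelihood ratio with respect to white noise, as observed in [19]. The quotient $\mathcal Z[F]/\mathcal Z[1]$, evaluated at the observation, is $\mathbb E[F(b_u)\mid\mathcal F_s]$.

White noise is invariant under the shears $(r,x)\mapsto(r,x+\alpha+\alpha'r)$. Hence, for centered posteriors, revealing $b_0$ amounts to taking $\sigma=0$, and revealing $(b_0,b_s)$ amounts to taking a bridge.

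## 3 Bayes estimator of the random times

Let $\mathcal G_N=\sigma(X,y_1,\dots,y_N)$. The estimator with the smallest mean square error is $\hat\tau_i=\mathbb E[\tau_i\mid\mathcal G_N]$, and

$$\hat\tau_i-\tau_i=\frac\ell N\int x\,\Pi(T_i/\ell\mid\mathcal G_N)(dx).\tag{5}$$

We first show that the error does not grow with $i$. The proof, given in the Appendix, uses an explicit search from coarse to fine scales.

**Lemma 1.** *In model* (R), *for all $0<\rho<1$ and $i\ge1$, there is a $\mathcal G_i$-measurable variable $\check T_i$ such that $\mathbb E|\check T_i-T_i|^p\le C_p\ell^p$ for every $p\ge1$. The constant depends only on $p$ and $g$.*

A draw from the posterior has the same joint law with $\check T_i$ as $T_i$ has. The triangle inequality then gives, for all $i\le N$,

$$\mathbb E\int|x|^p\,\Pi(T_i/\ell\mid\mathcal G_N)(dx)\le 2^pC_p.\tag{6}$$

In model (S), the posterior can be computed exactly if suitable boundary observations are added. For $j\in\{0,n\}$, let $H_j(x)$ be an independent Brownian motion minus $\rho|x-T_j|/2$, observed through its increments. By Girsanov's theorem, the likelihood of $T_j=x$ based on $H_j$ is proportional to $e^{\rho H_j(x)}$.

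**Proposition 1.** *In model* (S), *fix $\rho$ and $i\le n$, and let $T_0$ be uniform on $[-M,M]$. As $M\to\infty$,*

$$\Pi(T_n/\ell\mid H_0,B_1,\dots,B_n)\xrightarrow{\mathcal L}\Pi_1,\qquad \Pi(T_i/\ell\mid H_0,B_1,\dots,B_n,H_n)\xrightarrow{\mathcal L}\Pi_2.$$

We use the following result of O'Connell and Yor [18, Theorem 5]. Let $B,B'$ be independent two-sided Brownian motions, let $m>0$, and put

$$q(x)=\int_{-\infty}^x e^{B(x)-B(z)+B'(x)-B'(z)-m(x-z)}\,dz.\tag{7}$$

Then $B'(x)-\log(q(x)/q(0))$ is a two-sided Brownian motion, and its restriction to $x\le0$ is independent of $q(0)$. Moreover, $1/q(0)$ has the Gamma law $G(m,1)$, by Dufresne's identity [8].

**Proof of Proposition 1:** Measure time in units of $\ell=\rho^{-2}$ and multiply the observed processes by $\rho$. The gaps are then exponential with parameter $\lambda=\ell$, and the drift in (S) equals one. Under a flat prior for $T_0$, the unnormalized posterior of $T_j$ given $H_0,B_1,\dots,B_j$ is obtained by iterating the map

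$$f\mapsto f^+,\qquad f^+(x)=\lambda\int_{-\infty}^xf(z)\,e^{B_j(x)-B_j(z)-(\lambda+1/2)(x-z)}\,dz.$$

The initial function, centered at $T_0$, is a constant multiple of a copy of $\mathcal E$. We show that each step preserves this property.

Suppose that $T_{j-1}=0$ and $f=\mathcal E$, independent of $t_j$ and $W_j$. Let $\Psi$ be a bounded functional that is unchanged when its argument is multiplied by a positive constant. Write $\mathbb E_0$ when $B_j$ has no drift. By the Cameron–Martin formula,

$$\mathbb E\,\Psi\big(\mathcal E^+(T_j+\cdot)\big)=\int_0^\infty\lambda e^{-\lambda t}\,\mathbb E_0\Big[e^{B_j(t)-B_j(0)-t/2}\,\Psi\big(\mathcal E^+(t+\cdot)\big)\Big]dt.$$

The same formula shows that $\mathcal E(t+\cdot)/\mathcal E(t)$ has the law of $\mathcal E$ weighted by $\mathcal E(-t)$. (This is the shift property underlying [5].) Moving the origin to $t$ and integrating over $t$, we get

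$$\mathbb E\,\Psi\big(\mathcal E^+(T_j+\cdot)\big)=\mathbb E_0\big[\mathcal E^+(0)\,\Psi(\mathcal E^+)\big].\tag{8}$$

Write $\mathcal E(x)=e^{-B'(x)-|x|/2}$ and $q=\mathcal E^+/(\lambda\mathcal E)$, so that

$$\log\frac{\mathcal E^+(x)}{\mathcal E^+(0)}=-\Big(B'(x)-\log\frac{q(x)}{q(0)}\Big)-\frac{|x|}2.\tag{9}$$

On $x\le0$, the process $q$ is (7) with $m=\lambda+1$. There, the bracket in (9) is a Brownian motion independent of $q(0)$. The weight in (8) is $\lambda q(0)$. It leaves the law of this Brownian motion unchanged, and turns the law of $1/q(0)$ from $G(\lambda+1,1)$ into $G(\lambda,1)$.

On $x\ge0$, the process $q$ evolves from $q(0)$ like (7) with $m=\lambda$, driven by increments independent of the left half-line. After weighting, $q(0)$ has exactly the law required for $m=\lambda$. So the bracket in (9) is also a Brownian motion on $x\ge0$, independent of the left part. Hence (8) equals $\mathbb E\Psi(\mathcal E)$, as claimed.

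By reflection, the likelihood of $T_i$ based on $B_{i+1},\dots,B_n,H_n$, centered at $T_i$, is also a multiple of a copy $\mathcal E'$ of $\mathcal E$. The forward and backward functions depend on disjoint sets of gaps and recentered noises, so they are independent. Their product $\mathcal E\mathcal E'$ has the law of $\mathcal E(2\,\cdot)$.

Finally, these functions are integrable. The interval $[-M-T_0,M-T_0]$ is independent of the recentered data and exhausts $\mathbb R$ in probability. The posterior under the uniform prior therefore converges to the one under the flat prior. ∎

## 4 Limit distribution of the estimator

Fix $0<u\le s$ and $\sigma\ge0$. A *window* consists of the first $n=\lfloor sL\rfloor$ observations of model (S), or of model (R) together with $X$. We use two kinds:

- In a *free* window, $T_0$ is an independent, unobserved $N(0,\sigma^2\ell^2)$ variable.
- In a *pinned* window, $T_0=0$, $u<s$, and $T_n$ is also observed.

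**Proposition 2.** *Let $\mathcal G$ be generated by a window of either model, and let $i=\lfloor uL\rfloor$. As $\rho\to0$,*

$$\Pi(T_i/\ell\mid\mathcal G)\xrightarrow{\mathcal L}\Pi(b_u\mid\mathcal F_s),$$

*where $b$ is a Brownian motion started from $N(0,\sigma^2)$ in the free case, and a bridge in the pinned case.*

The proof is in the Appendix. Next we show that the ends of a suitable long window matter little.

**Proposition 3.** *Let $b$ be a Brownian motion started from $N(0,\sigma^2)$, with $\sigma>0$. For every $\varepsilon>0$ there are $0<u<s$ such that*

$$\mathcal R(b_u\mid\mathcal F_u)-\mathcal R(b_u\mid\mathcal F_u,b_0)\le\varepsilon,\qquad \mathcal R(b_u\mid\mathcal F_s)-\mathcal R(b_u\mid\mathcal F_s,b_0,b_s)\le\varepsilon.$$

**Proof:** Fix $u\ge0$. For $r>u$, let $\pi_r$ and $\pi'_r$ be the conditional densities of $b_r$ given $\mathcal F_r$ and given $(\mathcal F_r,b_u)$.

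By (3) and (4), $\pi_r=z_r/\mathcal M_r$. Here $z$ is the mild solution of $\partial_rz=\frac12\partial_x^2z+z\xi$ started from $\varphi_{\sigma^2}$, and $\mathcal M_r=\int z_r$ is the likelihood ratio. Integrating the equation in space gives $d\mathcal M_r=\mathcal M_r\int\pi_r(x)\,\xi(dr\,dx)$. The same holds for $\pi'$, with the solution started from $\delta_{b_u}$ at time $u$.

Let $\mathsf I$ denote mutual information, and $\xi^b_{[u,s]}$ the observations during $[u,s]$. Girsanov's formula for relative entropy, followed by the Markov property, gives

$$\frac12\int_u^s\mathbb E\|\pi'_r-\pi_r\|_2^2\,dr=\mathsf I\big(b_u;\xi^b_{[u,s]}\mid\mathcal F_u\big)\le\mathsf I(b_u;b_{u+1})+\mathsf I\big(b_u;\xi^b_{[u,u+1]}\mid b_{u+1}\big).$$

The first term on the right is $\frac12\log(1+\sigma^2+u)$. The second is at most the relative entropy of the unit bridge model with respect to white noise, which is finite because $\mathcal Z[1]\in L^2$. The bound does not depend on $s$, so $\liminf_{s\to\infty}s\,\mathbb E\|\pi'_s-\pi_s\|_2^2=0$.

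Put $\eta(u,s)=\mathbb E\|\pi'_s-\pi_s\|_1$. By the Cauchy–Schwarz inequality,

$$\eta(u,s)\le\big(2s^{2/3}\,\mathbb E\|\pi'_s-\pi_s\|_2^2\big)^{1/2}+2\,\mathbb P(|b_s|>s^{2/3}).$$

Hence $\liminf_{s\to\infty}\eta(u,s)=0$ for every $u\ge0$.

Given any sigma-field, the mean change in the posterior of one variable when another is revealed, measured in $\|\cdot\|_1$, is symmetric in the two variables. Indeed, it is the mean distance between their joint posterior and the product of its marginals. So adding $b_s$ to $\mathcal F_s$ changes the posterior of $b_u$ by $\eta(u,s)$ on average.

By the same symmetry, adding $b_0$ as well changes it by

$$\mathbb E\big\|\operatorname{Law}(b_0\mid\mathcal F_s,b_s,b_u)-\operatorname{Law}(b_0\mid\mathcal F_s,b_s)\big\|_1.$$

The first law equals $\operatorname{Law}(b_0\mid\mathcal F_u,b_u)$ by the Markov property, so its mean distance to $\operatorname{Law}(b_0\mid\mathcal F_u)$ is $\eta(0,u)$. The second law is a conditional expectation of the first, so its mean distance is no larger. The display is therefore at most $2\eta(0,u)$.

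By (2) and $d^2\le2\|\cdot\|_1$, the two differences in the statement are at most $2\eta(0,u)$ and $4\eta(0,u)+2\eta(u,s)$. It remains to choose $u$ and then $s$. ∎

We can now prove the main result.

**Theorem 1.** *Consider model* (1) *with $a=a_N\to0$, and let $i=i_N\le N$ satisfy $ia^4\to\infty$. Assume one of the following:*

1. *$i=N$; in this case put $c=1$.*
2. *$(N-i)a^4\to\infty$; in this case put $c=2$.*

*Then*

$$\Pi(T_i/\ell\mid\mathcal G_N)\xrightarrow{\mathcal L}\Pi_c,\qquad \frac{Na^2}v(\hat\tau_i-\tau_i)\xrightarrow{\mathcal L}\frac\vartheta c,$$

*and all moments converge in the second limit. In particular, taking the infimum over all estimators,*

$$\inf_{\tilde\tau}\mathbb E(\tilde\tau-\tau_i)^2\sim\frac{16\,\zeta(3)\,v^2}{c^2N^2a^4}.$$

**Proof:** Fix $\sigma,\varepsilon>0$ and take $u,s$ from Proposition 3. In case 1, replace $s$ by $u$. Put $k=i-\lfloor uL\rfloor$ and $l=k+\lfloor sL\rfloor$, so that $1\le k<i\le l\le N$ for large $N$.

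Let $\mathcal G^+$ be obtained from $\mathcal G_N$ by revealing $T_k$ in case 1, and $(T_k,T_l)$ in case 2. Let $\Pi^*$ be $\Pi(b_u\mid\mathcal F_u,b_0)$ in case 1, and $\Pi(b_u\mid\mathcal F_s,b_0,b_s)$ in case 2.

The posterior density of the times is a product of factors, each involving two consecutive times. So $\Pi(T_i/\ell\mid\mathcal G^+)$ has the law of the centered posterior in a window with $\sigma=0$, free in case 1 and pinned in case 2. By Proposition 2, it converges in law to $\Pi^*$.

We now bound $\mathcal R(T_i/\ell\mid\mathcal G_N)$ from above. Let $\mathcal N$ be an independent standard normal variable, and move the time origin to $\Theta=T_k-\sigma\ell\mathcal N$. The observations $k+1,\dots,l$ then form a free window with parameter $\sigma$. Denote its risk by $\mathcal R^\sigma$. Its Bayes estimator, multiplied pointwise by $\Phi(\Theta/\ell)$, estimates $\Phi(T_i/\ell)$ with mean square error $\mathcal R^\sigma$.

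Replace $T_k$ by the estimator $\check T_k$ of Lemma 1 in the definition of $\Theta$. This gives a randomized estimator based on $\mathcal G_N$ alone. Given everything except $\mathcal N$, the probability of any event concerning $\Theta$ changes by at most $|\check T_k-T_k|/(\sigma\ell)$. Since the loss lies in $[0,4]$,

$$\mathcal R(T_i/\ell\mid\mathcal G_N)\le\mathcal R^\sigma+C/\sigma,$$

where $C$ does not depend on $\sigma,u,s$. By (2) and Propositions 2 and 3,

$$\limsup_{N\to\infty}\mathbb E\,d\big(\Pi(T_i/\ell\mid\mathcal G_N),\Pi(T_i/\ell\mid\mathcal G^+)\big)^2\le\varepsilon+C/\sigma.$$

Thus, for every function $f$ that is $1$-Lipschitz for $d$,

$$\limsup_{N\to\infty}\big|\mathbb Ef\big(\Pi(T_i/\ell\mid\mathcal G_N)\big)-\mathbb Ef(\Pi^*)\big|\le(\varepsilon+C/\sigma)^{1/2}.\tag{10}$$

Apply the same argument to the experiments of Proposition 1, with $k=0$ and $l=n=\lfloor sL\rfloor$. Once $T_0$ or $T_n$ is revealed, the corresponding boundary observation is irrelevant. For $\check T_0$, take the mean of the density proportional to $e^{\rho H_0}$; its error has the law of $\ell\vartheta$. None of the bounds depends on $M$. Letting $M\to\infty$ and then $\rho\to0$ gives

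$$|\mathbb Ef(\Pi_c)-\mathbb Ef(\Pi^*)|\le(\varepsilon+C/\sigma)^{1/2}.\tag{11}$$

Since $\sigma$ and $\varepsilon$ are arbitrary, (10) and (11) prove the first limit. By (6), the mean of the centered posterior converges in law as well, with all its moments. The remaining statements follow from (5), $\ell\sim v/a^2$ and $\mathbb E\vartheta^2=16\zeta(3)$. ∎

**Corollary 1.** *In the continuum model with $b$ a Brownian motion started from $0$, we have $\Pi(b_s\mid\mathcal F_s)\xrightarrow{\mathcal L}\Pi_1$ and*

$$\mathbb E\big(b_s-\mathbb E[b_s\mid\mathcal F_s]\big)^2\longrightarrow16\,\zeta(3)\qquad(s\to\infty).$$

*If $u\to\infty$ and $s-u\to\infty$, the corresponding limits for $b_u$ given $\mathcal F_s$ are $\Pi_2$ and $4\zeta(3)$.*

**Proof:** Take any such sequence of pairs $(u,s)$. By Proposition 2, we can let $\rho\to0$ so fast along it that the centered posteriors of the continuum model and of model (R), with $N=\lfloor sL\rfloor$ and $i=\lfloor uL\rfloor$, have asymptotically the same law. Theorem 1 identifies the limit. By Fatou's lemma, (6) also holds in the continuum model, which gives convergence of the mean square errors. ∎

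By scaling, if the path has variance $\kappa^2$ per unit time and the signal is multiplied by $\gamma$, the first limit becomes $16\zeta(3)\kappa^4/\gamma^4$.

**Remark 1.** Two heuristic observations, not used in the proofs, explain and check the result. For an integer $p$, the bound state $\exp(-\frac12\sum_{j<k\le p}|x_j-x_k|)$ of [14] is the $p$-point moment function of $e^{B(x)-p|x|/2}$. Planting a path weights the noise by the first power of the partition function, which suggests taking $p=1$.

Also, Dufresne's identity shows that the density of $\Pi_1$ at the true position has mean $1/6$. This corresponds to a relative entropy of $1/12$ per unit time with respect to white noise. That value is the derivative at $p=1$ of the moment exponents $(p^3-p)/24$ established in [7].

## 5 Conclusions

- For every nonzero slope, a recorded Brownian regressor reduces the error on renewal times from order $N^{-1/2}$ to $O(N^{-1})$, the size of the perturbations in jittered sampling.
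- For weak regressions, the error law is universal up to the factor $v$. With exponential gaps, the minimal mean square error is equivalent to $9\zeta(3)/(N^2a^4)$ for the last time. Later observations halve the error.
- Theorem 1 places no upper bound on $Na^4$, so one may let $N\to\infty$ first and then $a\to0$. When $Na^4$ has a finite positive limit, Proposition 2 describes the posterior.
- The slope and the gap law are assumed known. For fixed $a$ we prove the bound (6), but we do not identify the error law.

## 6 Appendix

### 6.1 Proofs

**Proof of Lemma 1:** Put $w_0=\lceil\rho^{-2}\rceil$ and

$$w_j=4^jw_0,\qquad k_j=2^jw_0,\qquad n_j=k_jw_j.$$

If $i<n_0$, take $\check T_i=i$. Otherwise, let $J$ be the largest integer with $n_J\le i$. For $j\le J$, cut the last $n_j$ observations into $k_j$ blocks and define

$$\mathcal C_j(x)=\frac1{n_j}\sum_{h=1}^{k_j}\Big(\sum_{i-hw_j<k\le i-(h-1)w_j}y_k\Big)\big(X_{x-(h-1)w_j}-X_{x-hw_j}\big).$$

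Let $E_j$ be the event that $|T_i-T_{i-m}-m|\le w_j/8$ for all $m\le n_j$. Since $n_j/w_j^2=2^{-j}$, the maximal moment inequality for independent sums gives $\mathbb P(E_j^c)\le C_p2^{-jp}$ for every $p$.

Condition on the times and suppose that $E_j$ holds. The conditional mean of $\mathcal C_j(x)$ is $\rho/n_j$ times the total overlap of the paired intervals. It is at least $\rho/2$ if $|x-T_i|\le w_j/4$, and zero if $|x-T_i|\ge2w_j$. The conditional variance is at most

$$2n_j^{-2}k_j\cdot\tfrac54w_j^2\le3\rho^22^{-j}.$$

Let $E'_j$ be the event that $E_j$ holds and that $\mathcal C_j(x)$ differs from its conditional mean by less than $\rho/4$ at all $x\in\frac{w_j}2\mathbb Z$ with $|x-T_i|\le17w_j$. There are boundedly many such points, and all moments are equivalent in the second Wiener chaos. So $E'_j$ fails with probability at most $C_p2^{-jp}$. For $j>J$, put $E'_j=\{|T_i-i|\le2w_j\}$, which satisfies the same bound.

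Set $x_{J+1}=i$. For $j=J,\dots,0$, let $x_j$ maximize $\mathcal C_j$ over the points of $\frac{w_j}2\mathbb Z$ within $9w_j$ of $x_{j+1}$. Put $\check T_i=x_0$.

Suppose that $|x_{j+1}-T_i|\le2w_{j+1}=8w_j$ and that $E'_j$ holds. Then some candidate lies within $w_j/4$ of $T_i$ and has $\mathcal C_j>\rho/4$. Every candidate at distance at least $2w_j$ from $T_i$ has $\mathcal C_j<\rho/4$. Hence $|x_j-T_i|\le2w_j$.

By induction, if $E'_h$ holds for all $h\ge j$, then $|\check T_i-T_i|\le2w_j+9\sum_{h<j}w_h\le5w_j$. Therefore $\mathbb P(|\check T_i-T_i|>5\cdot4^jw_0)\le C_p2^{-jp}$ for all $j$ and $p$, which proves the lemma. ∎

**Proof of Proposition 2:** Constants may now depend on $u,s,\sigma$. We bound the second moment of the unnormalized posterior, and then show that linear statistics of the data account for all of it.

**Step 1: Notation.** Let $\mathbb P_0$ be the law under which $(T,y)$ is unchanged, while $X$, or the $B_j$, are independent Brownian motions, independent of $(T,y)$. The density $\Lambda=d\mathbb P/d\mathbb P_0$ equals, in models (R) and (S) respectively,

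$$\prod_{j\le n}\frac{\varphi_{1-\rho^2}\big(V_j-\rho X(I_j)/\sqrt{t_j}\big)}{\varphi_1(V_j)},\qquad \prod_{j\le n}e^{\rho B_j(I_j)-\rho^2t_j/2}.$$

Put $\hat m_j=m_j$ in the free case and $\hat m_j=m_j+\frac jn(T_n-m_n)$ in the pinned case. These variables are observed. Let

$$\beta_j=(T_j-\hat m_j)/\ell,\qquad F=(1,\Phi),\qquad Z=\mathbb E_0[\Lambda F(\beta_i)\mid\mathcal G].$$

Then $\langle F(x),F(x')\rangle=\chi(x-x')$, where $\chi(x)=1+e^{-x^2/2}>0$.

Let $T'$ be a conditionally independent copy of $T$, given $y$ in the free case and given $(y,T_n)$ in the pinned case. Primes refer to this copy, and $D_j=T_j-T'_j$. Denote by $Q$ the law of $(y,T,T')$ in the free case. Under $Q$ the triples $(y_j,t_j,t'_j)$ are i.i.d. Let $p_j$ be the density of $D_j-D_0$ under $Q$.

In the free case put $\omega=1$. In the pinned case put $\omega=q_n/p_n(0)$, where $q_n$ is the conditional density of $T_n$ given $y$, evaluated at $T_n$. The weight $\omega$ is observed. Let $\tilde{\mathbb P}=\omega\mathbb P$ and $\tilde{\mathbb P}_0=\omega\mathbb P_0$, and let $\tilde Q$ be the corresponding law of $(y,T,T')$.

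By Lemma 2 below, the triples are exchangeable under $\tilde Q$, and each half of them has a bounded density with respect to $Q$. Weak laws of large numbers and bounds on maxima therefore pass from $Q$ to $\tilde Q$.

Define

$$A=\Big\{\max_j|V_j|\le\log n,\ \sum_jV_j^4\le4n\Big\}\ \text{ in (R)},\qquad A=\Big\{\max_jt_j\le\log^2n\Big\}\ \text{ in (S)}.$$

Then $\mathbb P(A)\to1$ and $\tilde{\mathbb P}(A)\to1$. For $Z^A=\mathbb E_0[\Lambda\mathbf 1_AF(\beta_i)\mid\mathcal G]$,

$$\tilde{\mathbb E}_0\|Z^A\|^2=\mathbb E_{\tilde Q}\big[K\,\mathbf 1_{A\cap A'}\,\chi(D_i/\ell)\big],\tag{12}$$

where $K$ is the mean of $\Lambda\Lambda'$ over the Brownian motions.

**Step 2: Reduction to the overlap.** In model (S), $K=\exp(\rho^2\sum_jc_j)$ with $c_j=|I_j\cap I'_j|$. For model (R), put

$$G_{jk}=\frac{|I_j\cap I'_k|}{\sqrt{t_jt'_k}},\qquad c_j=G_{jj}|V_jV'_j|.$$

We show that replacing $K$ by $\exp(\rho^2\sum c_j)$ in (12) gives an upper bound, up to $o(1)$.

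The matrix $G$ consists of inner products between two orthonormal systems, so $\|G\|_{\rm op}\le1$. The variable $K$ is a Gaussian density with identity diagonal blocks and cross-covariance $\rho^2G$, divided by the standard one, evaluated at $(V,V')$. Expand its inverse covariance and log-determinant. On $A\cap A'$ this gives

$$\log K=\rho^2V^{\top}GV'+\frac{\rho^4}2\big(\|G\|_{\rm HS}^2-|G^{\top}V|^2-|GV'|^2\big)+O(n\rho^6),$$

and $n\rho^6\to0$.

Given $(T,T',|y|)$, the signs $\epsilon_j$ of the $y_j$ are independent and uniform. Separating the terms that depend on them,

$$\log K=\rho^2\sum_jc_j+\frac{\rho^4}2\sum_{j,k}G_{jk}^2(1-V_j^2-V_k'^2)+\frac12\epsilon^{\top}(\mathsf M_1+\mathsf M_2)\epsilon+o(1).$$

Both matrices are symmetric with zero diagonal, and for $j\ne k$,

$$(\mathsf M_1)_{jk}=\rho^2\big(G_{jk}|V_jV'_k|+G_{kj}|V_kV'_j|\big).$$

We have $\|\mathsf M_1\|_{\rm op}\le2\rho^2\log^2n\to0$ and $\|\mathsf M_2\|_{\rm HS}\le2\rho^4\sqrt n\log^2n\to0$. Both sequences of intervals are ordered, so $G_{jk}G_{kj}=0$ for $j\ne k$. Consequently,

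$$\tfrac14\|\mathsf M_1\|_{\rm HS}^2\le\frac{\rho^4}2\sum_{j,k}G_{jk}^2V_j^2V_k'^2\le C.$$

Let $\mathsf M$ be the matrix of absolute values of the entries of $\mathsf M_1+\mathsf M_2$. Expand the exponential and bound the moments of the signs by those of independent standard normal variables. This gives

$$\mathbb E_\epsilon\, e^{\epsilon^{\top}(\mathsf M_1+\mathsf M_2)\epsilon/2}\le\det(\mathrm{Id}-\mathsf M)^{-1/2}\le\exp\big(\tfrac14\|\mathsf M_1\|_{\rm HS}^2+o(1)\big).$$

Therefore, on $A\cap A'$,

$$\mathbb E_\epsilon K\le\exp\Big(\rho^2\sum_jc_j+\frac{\rho^4}2\,\Xi_n+o(1)\Big),\qquad \Xi_n=\sum_{j,k\le n}G_{jk}^2(V_j^2-1)(V_k'^2-1).\tag{13}$$

The rows and columns of $G$ have norm at most one, so $|\Xi_n|\le5n$ on $A\cap A'$. We claim that $\mathbf 1_{A\cap A'}\Xi_n/n\to0$ in probability.

Under $Q$, the variable $V_j$ is independent of $t_j$, of the starting points and of the earlier triples. So the terms with $k<j$ form a martingale in $j$, with second moment at most $4n$. The terms with $j<k$ are symmetric. The diagonal terms sum to $o(n)$ in $L^1$, because $Q(G_{jj}>0)\le2p_{j-1}(0)\to0$. This proves the claim in the free case.

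In the pinned case, let $m=\lfloor(1-\delta)n\rfloor$. By Lemma 2(b), $\Xi_m/n\to0$ under $\tilde Q$. The Cauchy–Schwarz inequality and exchangeability give $\mathbb E_{\tilde Q}[\mathbf 1_{A\cap A'}|\Xi_n-\Xi_m|]\le C\sqrt\delta\,n$. The claim follows as $\delta\to0$.

Step 3 shows that $\mathbf 1_{A\cap A'}\exp(\rho^2\sum c_j)$ is bounded in $L^2(\tilde Q)$. Hence the term $\Xi_n$ can be dropped when (13) is inserted in (12).

**Step 3: The second moment.** In both models, $c_j=c(D_{j-1};y_j,t_j,t'_j)$ for a fixed function $c\ge0$. Its integral in the first variable is $y_j^2$ in (R) and $t_jt'_j$ in (S). Its supremum in that variable is at most $|V_jV'_j|$ or $t_j$, respectively. Thus

$$\mathbb E_Q\int c\,dx=1,\qquad \mathbb E_Q\sup_xc\le1.\tag{14}$$

Let $0=j_0<j_1<\dots<j_k<j_{k+1}=n$. Successive conditioning, (14) and Lemma 2 give

$$\mathbb E_{\tilde Q}[c_{j_1}\cdots c_{j_k}]\le C^{k+1}\sqrt n\prod_{h=0}^k(j_{h+1}-j_h)^{-1/2}.\tag{15}$$

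On $A\cap A'$ we have $c_j\le\log^2n$, and hence

$$e^{\rho^2\sum c_j}\le(1+o(1))\prod_{j<n}(1+\theta c_j),\qquad \theta=\rho^2e^{\rho^2\log^2n}\sim\rho^2.$$

Expand the product. By (15) and comparison with a Dirichlet integral, the terms of degree $k$ contribute at most $C^{k+1}/\Gamma(\frac{k+1}2)$, which is summable. The same calculation with $2\rho^2$ gives the $L^2$ bound used in Step 2.

Suppose that $j_h/L\to r_h$, where the $r_h$ are distinct points of $(0,s)\setminus\{u\}$. Write $\mathbb E_{\tilde Q}[c_{j_1}\cdots c_{j_k}\chi(D_i/\ell)]$ as an integral over $D_0$, $D_i$, the variables $D_{j_h-1}$ and the triples of index $j_h$. By (14), each factor $c_{j_h}$ turns the integration over $D_{j_h-1}$ and its triple into integration against a fixed probability measure. The other factors are transition densities. By Lemma 2(a) and dominated convergence,

$$\ell^k\,\mathbb E_{\tilde Q}\big[c_{j_1}\cdots c_{j_k}\,\chi(D_i/\ell)\big]\longrightarrow\gamma_k(r).$$

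Here, for an independent copy $b'$ of $b$, $\gamma_k(r)$ is the density at zero of $(b_{r_h}-b'_{r_h})_{h\le k}$, multiplied by the conditional mean of $\chi(b_u-b'_u)$ given that this vector vanishes. In the notation of (3), $\gamma_k(r)=\int\|\psi_k(r,x)\|^2dx$.

Since $\rho^2/\ell=1/L$, the sums over the indices are Riemann sums. By (15), indices within $\delta L$ of one another, or of $0$, $i$ or $n$, make a contribution that vanishes as $\delta\to0$. We conclude that

$$\limsup_{\rho\to0}\tilde{\mathbb E}_0\|Z^A\|^2\le\mathbb E\|\mathcal Z[F]\|^2.\tag{16}$$

**Step 4: Linear statistics.** Under both $\mathbb P$ and $\tilde{\mathbb P}$, we have $\max_jt_j=o_P(\ell)$, and $T_j$ and $\hat m_j$ equal $j+o_P(n)$ uniformly in $j$. In model (R) the same is true of $\sum_{k\le j}y_k^2$.

Moreover, the process $\beta_{\lfloor rL\rfloor}$ converges to $b$. In the free case this is Donsker's theorem. In the pinned case the increments are exchangeable and sum to zero, their squares sum to $s+o_P(1)$, and their largest absolute value is $o_P(1)$. These conditions imply convergence to the bridge [4, Theorem 24.2].

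For $e\in C_c^\infty((0,s)\times\mathbb R)$, define the observed variable

$$S(e)=\frac1{\sqrt{L\ell}}\sum_{j\le n}\int e\Big(\frac jL,\frac{x-\hat m_j}\ell\Big)\,dB_j(x),$$

where $dB_j$ stands for $y_j\,dX$ in model (R). Given $(T,y)$, it is Gaussian. We claim that its conditional variance is $\|e\|^2+o_P(1)$. We also claim that its conditional mean, which is zero under $\mathbb P_0$, equals

$$\int e(r,\beta_{\lfloor rL\rfloor})\,dr+o_P(1)$$

under $\mathbb P$ and $\tilde{\mathbb P}$. In model (S), both claims follow from Riemann sums and $\rho/\sqrt{L\ell}=1/L$.

In model (R), write $S(e)=\int h\,dX$. The conditional mean is $\rho\sum_k(y_k/t_k)\int_{I_k}h$, and the conditional variance lies between $(1-\rho^2)\|h\|^2$ and $\|h\|^2$. Both the mean and $\|h\|^2$ have the form

$$L^{-1}\sum_{j,k}\alpha_{jk}y_jy_k.$$

The coefficients are bounded functions of $(T,|y|)$ that vanish outside a band $|j-k|\le o_P(n)$. Averaging over the signs, the off-diagonal part has conditional second moment at most $CL^{-2}\sum y_j^2y_k^2$, the sum being over this band. This is $o_P(1)$. The diagonal parts give the claimed expressions, because $L^{-1}\sum_jy_j^2\delta_{j/L}$ converges to Lebesgue measure on $[0,s]$.

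Since $S$ is linear in $e$, we obtain convergence of finite-dimensional distributions:

$$(\beta_i,S)\to(b_u,\xi^b)\ \text{ under }\mathbb P,\tilde{\mathbb P},\qquad S\to\xi\ \text{ under }\mathbb P_0,\tilde{\mathbb P}_0.\tag{17}$$

**Step 5: Conclusion.** Let $\phi$ be a bounded continuous function of finitely many coordinates $\xi(e)$, with values in $\mathbb R\oplus\mathcal H$. Since $\omega$ and $S$ are observed, (17) and (4) give

$$\tilde{\mathbb E}_0\langle Z^A,\phi(S)\rangle=\tilde{\mathbb E}\big[\mathbf 1_A\langle F(\beta_i),\phi(S)\rangle\big]\longrightarrow\mathbb E\langle\mathcal Z[F],\phi(\xi)\rangle.$$

Together with (16), this yields

$$\limsup_{\rho\to0}\tilde{\mathbb E}_0\|Z^A-\phi(S)\|^2\le\mathbb E\|\mathcal Z[F]-\phi(\xi)\|^2.$$

The right-hand side can be made arbitrarily small. By Lemma 2(c) and $\mathbb E_0\|Z-Z^A\|\le\sqrt2\,\mathbb P(A^c)$, the variable $Z$ is thus approximated arbitrarily well by such $\phi(S)$ in $\mathbb P_0$-probability.

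In particular, the first coordinate of $Z$, which is the likelihood ratio of the window, converges in law under $\mathbb P_0$ to $\mathcal Z[1]$. The limit has mean one, so these likelihood ratios are uniformly integrable. The approximation therefore also holds in $\mathbb P$-probability.

By (17), the pair $(\beta_i,Z)$ converges in law under $\mathbb P$ to $(b_u,\mathcal Z[F](\xi^b))$. Also, $\mathcal Z[1](\xi^b)>0$ almost surely, by (4). The quotient of the two coordinates of $Z$ is $\mathbb E[\Phi(\beta_i)\mid\mathcal G]$. So the posterior of $\beta_i$ converges jointly with $\beta_i$. Since $\Pi(\beta_i\mid\mathcal G)=\Pi(T_i/\ell\mid\mathcal G)$, the proof is complete. ∎

### 6.2 Densities under renewal sampling

**Lemma 2.** *With the notation of Step 1, the following hold in both models.*

*(a) The density $p_j$ is continuous and symmetric, $\sup_xp_j(x)=p_j(0)\asymp j^{-1/2}$, and $\sqrt j\,p_j(\sqrt j\,x)\to\varphi_{2v}(x)$ uniformly and in $L^1$.*

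*(b) In the pinned case, $\mathbb E\omega=1$ and the triples are exchangeable under $\tilde Q$. For $m<n$, the first $m$ triples have density $p_{n-m}(D_m)/p_n(0)$ with respect to $Q$.*

*(c) $\mathbb P(\omega<\delta)\le C\delta^{2/3}$ for $0<\delta<1$.*

**Proof:** The variable $t_1-t'_1$ has variance $2v$ and characteristic function $\mathbb E\big|\mathbb E[e^{\mathrm i\lambda t_1}\mid y_1]\big|^2\ge0$. We check that this function is integrable.

In model (S) it equals $(1+\lambda^2)^{-1}$. In model (R), let $f$ be the density of $y_1$. By Plancherel's identity, the integral equals

$$2\pi\iint\frac{g(t)^2\varphi_t(y)^2}{f(y)}\,dt\,dy.$$

On $|y|\le1$ we have $f(y)\ge f(1)$, so this part is at most $C\int g(t)^2t^{-1/2}dt<\infty$. For $|y|>1$, the integral in $t$ is at most $\sup_tg(t)\varphi_t(y)\le C|y|^{-3}$. Part (a) follows from Fourier inversion, the local limit theorem for integrable characteristic functions [9, XV.5], and Scheffé's lemma.

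For (b), let $g_j(\cdot\mid y)$ be the conditional density of $t_1+\dots+t_j$. Plancherel's identity gives

$$p_j(x)=\mathbb E\int g_j(z\mid y)\,g_j(z+x\mid y)\,dz.$$

In particular, $\mathbb Eq_n=p_n(0)$. The factor $q_n$ in $\omega$ cancels the normalization in the conditional law of $T'$ given $T'_n=T_n$. Hence $\tilde Q$ is $Q$ conditioned on $D_n=0$, which is exchangeable. Integrating out the last $n-m$ triples gives the stated density.

For (c), split according to whether $|T_n-n|>x\sqrt n$:

$$\mathbb P(\omega<\delta)\le Cx^{-2}+2x\sqrt n\,\delta\,p_n(0)\le C(x^{-2}+x\delta).$$

Take $x=\delta^{-1/3}$. ∎
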